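# Certifying Slowly Varying Regression under Sparsity: The Best Efficient Relaxation and a Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong a lower bound can be computed efficiently for slowly varying regression under sparsity, and hence for ridge-regularized best subset selection, when the sparsity $K$ is large. We first show that, on every instance, cutting plane and branch-and-bound methods need $\exp(\Omega(K/\kappa))$ cuts or nodes to improve on their root relaxation by a constant factor. Here $\kappa$ compares the column norms with the ridge penalty. We then identify a convex relaxation that no polynomial-time algorithm can improve by a constant factor. This holds under the partite planted biclique conjecture, on every high-dimensional instance with enough pure noise features. For a single regression, this relaxation is the perspective relaxation. Finally, for Gaussian designs with $D$ features, we find the sample size at which the optimality gap can first be closed in polynomial time, including its leading constant. For a single regression with equal coefficients it is $2K\log(D/K)$: one cut suffices above it, and superpolynomially many are needed below it. For $T$ similar regressions, the existing cutting plane algorithm can need $T$ times as many samples as the best relaxation.

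## 1. Introduction

We study the cost of *proving* that a sparse regression model is optimal. Such proofs are what mixed-integer optimization offers beyond heuristics.

Bertsimas et al. (2021) introduced slowly varying regression under sparsity (SSVR), in which sparse regressions at the vertices of a similarity graph are fitted jointly. They solve it with cutting planes built on a convex relaxation, prove finite termination, and ask for more effective relaxations. For a single regression, Bertsimas and Van Parys (2020a,b) observe that a few cuts suffice above a critical sample size, while exponentially many seem necessary below it.

Three questions arise. How many cuts are needed? How much better can another relaxation be? Where is the transition, and does fitting similar regressions together move it? We answer them for large sparsity.

### 1.1. The Certification Problem: An Initial Formulation

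Each vertex $t\in[T]$ of a graph with Laplacian $L$ carries data $X^t\in\mathbb R^{N\times D}$, with columns $x_d^t$, and $y^t\in\mathbb R^N$. We write $\beta^t\in\mathbb R^D$ for the coefficients at vertex $t$, and $\beta_d\in\mathbb R^T$ for those of feature $d$. Given a ridge penalty $\lambda=\lambda_\beta>0$ and a slow variation penalty $\lambda_\delta=\tau\lambda\ge0$, set $Q=I+\tau L$.

Feature $d$ may be used on a set of vertices $U_d$, its *pattern*. Let $\partial U$ be the set of edges leaving $U$, and define
$$a(U)=\big(\mathbf 1_U,\ \mathbb 1\{U\ne\emptyset\},\ |\partial U|\big),\qquad B=(K_{\rm L},\dots,K_{\rm L},K_{\rm G},K_{\rm C})\in\mathbb R^{T+2}.$$
The entries of $B$ are the budgets for local sparsity, global sparsity and support changes, with $K:=K_{\rm L}\le K_{\rm G}$. The mixed-integer formulation of SSVR is
$$\mathrm{OPT}=\min\Big\{F(\beta):=\sum_t\|y^t-X^t\beta^t\|^2+\lambda\sum_d\beta_d^\top Q\beta_d\ :\ \operatorname{supp}\beta_d\subseteq U_d,\ \sum_da(U_d)\le B\Big\}.\tag{1}$$
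For $T=1$ this is ridge-regularized best subset selection.

A *bounding algorithm* is a polynomial-time algorithm, possibly randomized, whose output is at most $\mathrm{OPT}$ on every input. Every efficiently solvable relaxation is one, and so is any exact solver stopped after polynomial time. We measure relative gaps on the scale of $F$. "With high probability" (w.h.p.) means with probability tending to one.

### 1.2. Contributions and Outline

- *Modeling.* We write the continuous relaxation of Bertsimas et al. (2021) as the objective at a mean plus a variance, and call its value $R_I$. Charging the slow variation penalty to the variance as well gives a stronger value $R_Q$.
- *Algorithms.* Subexponentially many cuts or nodes cannot improve on the relaxation they are built from (Theorem 1). This is unconditional and holds for every instance.
- *Complexity.* When noise features are present, no bounding algorithm improves on $R_Q$, under a planted biclique hypothesis (Theorem 2). The responses, the graph and the directions of the other features are arbitrary.
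- *Statistics.* For Gaussian designs we find the sharp threshold of each relaxation (Theorem 3). The threshold of $R_I$ governs the cutting plane algorithm, and that of $R_Q$ governs all polynomial-time methods (Corollary 1). They can differ by a factor of $T$ (Proposition 1).

Sections 2 and 3 present the relaxations and a rounding lemma. Sections 4–6 contain the three theorems, and Section 7 evaluates the thresholds. Proofs are in the appendix.

### 1.3. Relevant Literature: Solving Sparse Quadratic Models

For $T=1$, $R_I=R_Q$ is the perspective, or Boolean, relaxation. Pilanci et al. (2015) prove that it is exact for Gaussian designs at sample sizes of order $K\log D$. This is the closest earlier result to Theorem 3.

Stronger relaxations include those of Dong et al. (2015), Atamtürk and Gómez (2019), Wei et al. (2024) and Hou et al. (2026). Convexifications for structured quadratic forms are given by Liu et al. (2023), Choi et al. (2026) and Fattahi and Gómez (2026). Theorem 2 limits what any efficient construction can gain in its regime.

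The relaxation $R_Q$ is a standard Lagrangian decomposition by features. Our contribution is its optimality. Duality gaps of such decompositions are bounded through the Shapley–Folkman lemma by Aubin and Ekeland (1976), and for low-rank sparse regression by Askari et al. (2022). Our rounding lemma combines that idea with the variance control of Bansal (2019) and the negative-curvature arguments of Bansal et al. (2022) and Pesenti and Vladu (2023). Dey et al. (2023) prove tree-size lower bounds for particular integer linear programs.

### 1.4. Relevant Literature: Hardness of Certification

Certification is shown to be hard by planting a good solution that cannot be detected. This method has been used for the restricted isometry property (Wang et al. 2016, Ding et al. 2021) and for constrained PCA (Bandeira et al. 2020), in each case on a specific random ensemble. We take the conversion of bits into Gaussians from Ma and Wu (2015). We take the hypothesis, and the device of applying a linear contraction to the Gaussians, from Brennan and Bresler (2020). The new step is to plant the *rounding error of a relaxation*, which works on an arbitrary instance.

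Other hardness results for sparse regression concern estimation or detection (Gamarnik and Zadik 2022, Bandeira et al. 2022, Kelner et al. 2024), or worst-case inputs (Lin et al. 2026). To our knowledge, neither the best efficiently computable bound nor the transition of the cutting plane algorithm was known, even for $T=1$.

## 2. Two Convex Relaxations

An *atom* is a pair $(U,b)$ with $b\in\mathbb R^T$ supported in $U$. A *mixed solution* $\pi$ gives each feature a finitely supported distribution $\pi_d$ of atoms $(U_d,b_d)$. It is feasible if $\sum_d\mathbb E\,a(U_d)\le B$. Write $\bar\beta_d=\mathbb Eb_d$. For $P\in\{I,Q\}$ define
$$\operatorname{pen}(\pi_d)=\bar\beta_d^\top Q\bar\beta_d+\mathbb E\,(b_d-\bar\beta_d)^\top P(b_d-\bar\beta_d),$$
$$R_P=\min_{\pi\text{ feasible}}\ \sum_t\|y^t-X^t\bar\beta^t\|^2+\lambda\sum_d\operatorname{pen}(\pi_d).\tag{2}$$

Both objectives can be written as
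$$\Big\|y-\sum_dH_d\bar\beta_d\Big\|^2+\lambda\sum_d\mathbb E\,b_d^\top Pb_d.\tag{3}$$
For $P=Q$, the vector $y$ stacks the $y^t$, and $H_db=(b_tx_d^t)_{t}$. For $P=I$, we also append to $H_db$ the numbers $\sqrt{\lambda_\delta}(b_s-b_t)$, one per edge, in coordinates private to $d$ on which $y$ is zero. On point masses, (3) equals $F$.

Let $\kappa_P$ be the least number $\kappa\ge1$ with $\|H_db\|^2\le\kappa\lambda\,b^\top Pb$ for all $d$ and $b$. With standardized columns and $\lambda$ of order $N$, we have $\kappa_Q=O(1)$ and $\kappa_I=O(1+\tau\|L\|)$.

The convex objective of Bertsimas et al. (2021) is $(c(z)-\|y\|^2)/2$, where, for $z\in[0,1]^{TD}$ and the maps $H_d$ of $P=I$,
$$\begin{aligned}c(z)&=\min_\beta\ \Big\|y-\sum_dH_d\beta_d\Big\|^2+\lambda\sum_{d,t}\frac{(\beta_d^t)^2}{z_d^t}\\&=\max_\alpha\ 2\langle\alpha,y\rangle-\|\alpha\|^2-\frac1\lambda\sum_{d,t}z_d^t\,(H_d^\top\alpha)_t^2.\end{aligned}\tag{4}$$

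**Lemma 1.**

*(a) The minimum in (2) is attained, and $R_I\le R_Q\le\mathrm{OPT}$.*

*(b) $R_I$ is the minimum of $c(z)$ over the continuous relaxation of the constraints of Bertsimas et al. (2021).*

*(c) $R_Q$ is a second-order cone program of size $\operatorname{poly}(N,D,2^T)$ on any graph, and of size $\operatorname{poly}(N,D,T)$ on a chain.*

## 3. A Rounding Lemma

Call feature $d$ *fractional* if $\pi_d$ is not a point mass. We use three operations.

- *Shrinking by $\delta$* draws the empty atom with probability $\delta$, and otherwise draws $(U_d,b_d/(1-\delta))$. The means do not change, and the second term of (3) is divided by $1-\delta$. At least $\delta K$ units of each local budget and of the global budget become free.
- *Purifying* outputs $\beta_d=\bar\beta_d$ and gives each fractional feature the pattern $[T]$. By Jensen's inequality it does not increase the second term of (3). Each fractional feature costs at most one extra unit of the local and global budgets, and nothing in $K_{\rm C}$.
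- *Reweighting* on a set $\mathcal G$ of features changes the probabilities of their existing atoms. The *error* of a reweighting $\pi'$ is $u(\pi')=\sum_{d\in\mathcal G}H_d(\bar\beta'_d-\bar\beta_d)$.

Let $V_d(\pi)=\mathbb E\|H_d(b_d-\bar\beta_d)\|^2$. Then $\sum_dV_d(\pi)$ is at most $\kappa_P$ times the value (3).

**Lemma 2.** *Fix $\pi$, $\mathcal G$, and $q$ affine functions of the atom probabilities. Let $f$ be a $C^2$ function whose Hessian has at most $q'$ eigenvalues above $\eta>0$ at every point. Then some reweighting $\pi'$ on $\mathcal G$ preserves the $q$ functions, leaves at most $2(q+q')$ features of $\mathcal G$ fractional, and satisfies*
$$f(u(\pi'))\le f(0)+\eta\sum_{d\in\mathcal G}V_d(\pi).$$

## 4. The Limits of Cutting Planes and Branching

A *tangent certificate* of size $J$ is a list of vectors $\alpha_1,\dots,\alpha_J$. It replaces the squared norm in (3) by the maximum of $J$ tangents, and keeps the penalty and integrality exact:
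$$\mathrm{LB}_P(\alpha)=\inf_{\beta\text{ feasible for (1)}}\ \max_{i\le J}\Big[2\Big\langle\alpha_i,\,y-\sum_dH_d\beta_d\Big\rangle-\|\alpha_i\|^2\Big]+\lambda\sum_d\beta_d^\top P\beta_d.$$

**Lemma 3.**

*(a) After $J$ gradient cuts of $c$, taken at any binary or fractional points, the integer master problem has value at most $\mathrm{LB}_I(\alpha)$ for some certificate of size $J$.*

*(b) Consider a branch-and-bound tree with $J$ leaves, each bounded by minimizing (2) under additional closed convex constraints valid for that leaf. Its bound is at most $\mathrm{LB}_P(\alpha)$ for some certificate of size $J$.*

**Theorem 1.** *Let $P\in\{I,Q\}$, $J\ge2$, and $\delta\in(0,1)$ with $\delta K\ge4(T+4)$. On every instance, every tangent certificate of size $J$ satisfies*
$$\mathrm{LB}_P(\alpha)\le\frac1{1-\delta}\left(1+4\sqrt{\frac{\kappa_P\log J}{\delta K}}\right)^2R_P.$$

If $T=o(K)$ and $\log J=o(K/\kappa_P)$, the bound is therefore at most $(1+o(1))R_P$, for any warm start and any branching rule. Conversely, a single cut at the minimizer of the continuous relaxation already gives $R_I$.

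## 5. The Best Polynomial-Time Bound

Theorem 1 leaves room for other methods, such as semidefinite hierarchies. To address them all, we use the nonuniform form of the $k$-partite bipartite planted clique conjecture of Brennan and Bresler (2020).

**Hypothesis 1.** *Consider $k\ell\times m$ binary matrices whose rows form $k$ known groups of size $\ell$. In the null distribution the entries are independent fair bits. In the planted distribution, one uniformly random row per group and $j$ uniformly random columns are chosen, and that submatrix is set to one. Suppose that $k\ell$ and $m$ are polynomially related, $k=o(\sqrt{k\ell})$, and $j=o(\sqrt m)$. Then every randomized polynomial-time test with polynomial advice has advantage $o(1)$.*

As is usual in such reductions, we allow real arithmetic and sampling from explicit univariate densities. Ma and Wu (2015) discuss discretization.

**Theorem 2.** *Assume Hypothesis 1 and fix $\varepsilon\in(0,1/3)$. Consider a sequence of instances with $K\to\infty$ and size polynomial in $K$. Suppose that $D_0$ features have independent $\mathcal N(0,1)$ entries, and that all other data are deterministic. Let $\kappa\ge1$ satisfy $N\le\kappa\lambda$, and $\|x_d^t\|^2\le\kappa\lambda$ for the deterministic columns. If*
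$$T\le\sqrt K,\qquad D_0\ge\kappa K,\qquad\kappa T(N+\lambda)\le K^{1/3-\varepsilon}\min\{K,\sqrt{D_0/\kappa}\},\tag{5}$$
*then, for every fixed $\eta>0$, every bounding algorithm outputs at most $(1+\eta)R_Q$ w.h.p.*

For example, take standardized columns and $\lambda$ of order $N$. Then (5) holds if $T\le\sqrt K$, $NT\le K^{1.3}$ and $D_0\ge K^2$. By Lemma 1, $R_Q$ is itself a polynomial-time bound on chains and on all graphs with $T=O(\log D)$. In these cases it is asymptotically the best one.

The idea of the proof is as follows. Rounding the solution of (2) gives a feasible model whose only defect is its error $u$. Noise features that lean slightly towards $u$ would cancel this error at negligible cost, but they could be detected if $u$ were known. Lemma 2 yields $\ell^k$ different roundings, and we let a hidden biclique choose among them.

## 6. A Sharp Phase Transition

We now specify a Gaussian model. Fix the graph, $\tau$, and a noise level $\sigma\ge0$.

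- *Coefficients.* There are finitely many fixed *types* $(U_i,b_i)$ with $\operatorname{supp}b_i=U_i\ne\emptyset$. Their weights $w_i>0$ satisfy $\sum_{i:\,t\in U_i}w_i=1$ for every $t$. The true $\beta^*$ has $w_iK$ features of type $i$ and is otherwise zero. Both values and supports may thus vary over the graph.
- *Budgets.* $B=K\bar B$, where $\bar B$ is fixed, has positive entries, and satisfies $\bar B\ge\sum_iw_ia(U_i)$.
- *Data.* $y^t=X^t\beta^{*t}+\sigma\xi^t$, where all entries of $X^t$ and $\xi^t$ are independent $\mathcal N(0,1)$.
- *Scaling.* As $K\to\infty$,
$$\frac{\log K}{\log D}\to\theta\in(0,1),\qquad\frac N{2K\log(D/K)}\to n\in(0,\infty),\qquad\log D\ll\lambda\ll N.$$
For instance, $\lambda=K$ is allowed.

The threshold comes from a pricing problem whose dimension does not depend on $N$, $D$ or $K$. Let $c^*=\sum_iw_ib_i^\top Qb_i$. For $g,\gamma_i\in\mathbb R^T$ and budget prices $p\ge0$, define
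$$\varphi(g,p)=\sup_{\nu}\big\{2g\cdot\mathbb Eb-\operatorname{pen}(\nu)-p\cdot\mathbb E\,a(U)\big\},$$
$$\Psi(\gamma,p)=\sum_iw_i\big[2\gamma_i\cdot b_i-\varphi(\gamma_i,p)\big]-p\cdot\bar B,$$
where $\nu$ ranges over distributions of one atom $(U,b)$. Taking $\nu$ to be the point mass at $(U_i,b_i)$ shows that $\Psi\le c^*$.

Put $v_t=\sum_iw_i\gamma_{it}^2$. Let $n_P$ be the infimum of those $n'>0$ for which some $(\gamma,p)$ satisfies
$$\Psi(\gamma,p)=c^*\quad\text{and}\quad\sum_tv_tb_t^2\le n'\,\big(p\cdot a(U)\big)\,b^\top Pb\ \text{ for every atom }(U,b).\tag{6}$$
The first condition says that the true features are optimal at these prices. The second says that only a negligible number of false features are worth their price.

**Theorem 3.** *For every $n>0$, w.h.p. $\mathrm{OPT}=(1+o(1))\lambda Kc^*$, and every optimal solution satisfies $\|\beta-\beta^*\|^2=o(K)$. Moreover, for $P\in\{I,Q\}$:*

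*(a) If $n>n_P$, then w.h.p. $R_P=(1-o(1))\mathrm{OPT}$, and the true supports are recovered exactly, in polynomial time, from the solution of (2).*

*(b) If $n<n_P$, then there is a constant $\delta>0$ such that w.h.p. $R_P\le(1-\delta)\mathrm{OPT}$.*

**Corollary 1.** *The following hold w.h.p., with $\delta$ as in Theorem 3(b).*

*(a) If $n>n_Q$, then a feasible model and a lower bound with relative gap $o(1)$ can be computed in polynomial time.*

*(b) If $n<n_Q$, $\theta<3/4$ and $\lambda\ge K^{1-o(1)}$, then under Hypothesis 1 every bounding algorithm leaves a relative gap of at least $\delta/2$.*

*(c) If $n<n_I$, then the cutting plane algorithm of Bertsimas et al. (2021) needs $\exp(\Omega(\lambda/\log D))$ cuts to reach a relative gap of $\delta/2$. If $n<n_Q$, branch-and-bound on $R_Q$ needs as many leaves. These two statements are unconditional.*

The optimal solution is accurate for every $n>0$. In this regime, the transition in solution time is therefore distinct from the transition in accuracy, although the two appear together in experiments with small $K$.

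## 7. Discussion of the Thresholds

The thresholds are explicit in the *flat model*, where $K$ features have coefficient one at every vertex. Let $Q_U$ be the principal submatrix of $Q$ on $U$, and set
$$\Lambda=\min_{U\ne\emptyset}|U|\,\lambda_{\min}(Q_U).$$

**Proposition 1.** *In the flat model:*

*(a) If $K_{\rm G}=K_{\rm L}$, then $n_I=n_Q=1/T$.*

*(b) If $K_{\rm G}/K_{\rm L}>1$, then $n_I=1$ and $1/T\le n_Q\le1/\Lambda$. On vertex-transitive graphs $n_Q=1/\Lambda$. On the complete graph $\Lambda=\min\{T,\,1+\tau(T-1)\}$. On any connected graph, $\Lambda=T$ once $\tau\ge T^2$.*

*(c) If $n>n_I$ and $\lambda\ge K^{2/3}$, then w.h.p. the cutting plane algorithm, started at the supports from Theorem 3(a), has relative gap $o(1)$ after its first cut.*

For $T=1$ the threshold is $N=2K\log(D/K)$, which is also the threshold of $\ell_1$ minimization (Donoho and Tanner 2009). With $\lambda=K$, the number of cuts needed jumps there from one to at least $\exp(K^{1-o(1)})$. By Corollary 1(b), no efficient method has a lower threshold.

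For $T>1$ and budgets with slack, the existing relaxation needs $2K\log(D/K)$ samples *at each vertex*, however large $\tau$ is. For large $\tau$ on a connected graph, $R_Q$ needs that many samples *in total*. The reason is visible in (3). A false feature used with small probability $\omega$ pays a slow variation penalty of order $\omega^2$ under $R_I$, and of order $\omega$ under $R_Q$. Under $R_I$, spreading the weight over many false features makes this penalty vanish.

## 8. Conclusion

For large sparsity, the bound that can be certified efficiently for SSVR is set by a convex relaxation. Cuts and branching do not improve on their root relaxation in subexponential size. Under Hypothesis 1, no efficient method improves on $R_Q$ when noise features are present.

The results concern large $K$ and vanishing relative gaps. They do not restrict solvers at small $K$, and they do not locate the threshold for a gap of exactly zero. We also give no polynomial-time algorithm for $R_Q$ on large general graphs.

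## Appendix A. Technical Proofs

### A.1. Proof of Lemma 1

(a) Merge the atoms of $\pi_d$ that share a pattern into their conditional mean. This keeps the means and budgets and does not increase (3). Let $\pi_{dU}$ be the probability of pattern $U$, and let $m_{dU}$ be $\pi_{dU}$ times its coefficient vector. The objective becomes
$$\Big\|y-\sum_{d,U}H_dm_{dU}\Big\|^2+\lambda\sum_{d,U}\frac{m_{dU}^\top Pm_{dU}}{\pi_{dU}},$$
with $0/0=0$, under linear constraints. It is convex, lower semicontinuous and coercive, so the minimum is attained. The inequalities hold because $Q\succeq I$ and point masses are mixed solutions.

(b) The relaxed constraints are
$$\sum_dz_d^t\le K_{\rm L},\qquad\sum_d\max_tz_d^t\le K_{\rm G},\qquad\sum_d\sum_{\text{edges }st}|z_d^s-z_d^t|\le K_{\rm C}.$$
If $\pi$ is feasible, then $z_d^t=\Pr(t\in U_d)$ satisfies them. Also $\mathbb E(b_d^t)^2\ge(\bar\beta_d^t)^2/z_d^t$ by Cauchy–Schwarz, so $c(z)$ is at most the value of $\pi$.

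Conversely, given $(z,\beta)$, draw $\omega$ uniformly from $[0,1]$. Set $U_d=\{t:z_d^t>\omega\}$ and $b_d^t=\beta_d^t/z_d^t$ on $U_d$. This mixed solution is feasible, and its value is the first objective in (4).

(c) The program in (a) is second-order cone representable. On a chain, a pattern is a union of nonadjacent intervals, and $b^\top Qb$, $\mathbf 1_U$ and $|\partial U|$ are additive over them. As in Liu et al. (2023), encode patterns as source–sink paths in an acyclic graph. Its nodes are the intervals, and a direct arc from source to sink represents $\emptyset$.

For each feature use a unit flow, with one vector $m$ and one perspective term per interval. The denominator of that term is the flow through the interval. The budgets are linear in the flow. A mixed solution gives such a flow with no larger value, by Jensen's inequality. A path decomposition gives the converse. $\square$

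### A.2. Proof of Lemma 2

The reweightings that preserve the $q$ functions form a polytope containing $\pi$. On it, minimize
$$\Phi(\pi')=f(u(\pi'))+\eta\sum_{d\in\mathcal G}V_d(\pi'),$$
and choose a minimizer with the fewest atoms of positive probability. Then $f(u(\pi'))\le\Phi(\pi')\le\Phi(\pi)$, which is the required inequality.

Suppose that $m>2(q+q')$ features of $\mathcal G$ are fractional. For each, choose two atoms of positive probability, with vectors $b$ and $b'$, and move mass $s_d$ from the second to the first. Put $h_d=H_d(b-b')$. The error changes by $h(s)=\sum_ds_dh_d$, and $V_d$ has second derivative $-2\|h_d\|^2$ in $s_d$.

Let $\mathcal E$ be the space of those $s\in\mathbb R^m$ that preserve the $q$ functions and make $h(s)$ orthogonal to the eigenvectors of $\nabla^2f(u(\pi'))$ with eigenvalue above $\eta$. Then $\dim\mathcal E>m/2$. Small moves along $\pm s$ are feasible for $s\in\mathcal E$, and the second derivative of $\Phi$ along $s$ is at most
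$$\eta\Big(\|h(s)\|^2-2\sum_ds_d^2\|h_d\|^2\Big).\tag{7}$$

If some nonzero $s\in\mathcal E$ has $s_dh_d=0$ for all $d$, then $\Phi$ is constant along $s$. Moving until an atom disappears contradicts the choice of $\pi'$.

Otherwise the map $s\mapsto(s_d\|h_d\|)_d$ is injective on $\mathcal E$. The Gram matrix of the normalized $h_d$, with zero vectors left as zero, has trace at most $m$. Its Rayleigh quotient is therefore below $2$ somewhere on every subspace of dimension greater than $m/2$. So (7) is negative for some $s\in\mathcal E$, contradicting minimality. $\square$

### A.3. Proof of Lemma 3

(a) The gradient cut at a point $z^i$ is the second expression in (4), with $\alpha$ fixed at its unique maximizer $\alpha_i$. At a binary $z$, this cut equals
$$\min_{\beta\text{ supported on }z}\ 2\Big\langle\alpha_i,\,y-\sum_dH_d\beta_d\Big\rangle-\|\alpha_i\|^2+\lambda\|\beta\|^2.$$
Now use $\max_i\min_\beta\le\min_\beta\max_i$.

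(b) For a nonempty leaf, let $\alpha_i$ be the residual in (3) at its minimizer. By first-order optimality, replacing the squared norm by its tangent at $\alpha_i$ does not change the minimum over that leaf. Every feasible solution of (1) lies in some leaf. $\square$

### A.4. Proof of Theorem 1

If $R_P=0$, then $y=0$ and the claim is trivial. Otherwise shrink an optimal mixed solution by $\delta$, and call the result $\pi$. Let $\bar r$ be its residual and $A$ the second term of (3). Then
$$\|\bar r\|^2+A\le\frac{R_P}{1-\delta},\qquad\sum_dV_d(\pi)\le\bar V:=\frac{\kappa_PR_P}{1-\delta}.$$

Let $\hat\alpha_i=\alpha_i/\|\alpha_i\|$, or $0$ if $\alpha_i=0$. Set
$$q'=\lceil\delta K/4\rceil,\qquad s=\sqrt{q'\log J/\bar V},\qquad f(u)=\frac1s\log\sum_i\exp(-s\langle\hat\alpha_i,u\rangle).$$
The Hessian of $f$ is $s$ times a covariance matrix of the $\hat\alpha_i$. Its trace is at most $s$, so at most $q'$ eigenvalues exceed $s/q'$.

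Apply Lemma 2 to all features, preserving $A$ and the $T+2$ expected resources. At most $2(T+3+q')\le\delta K$ features remain fractional. Purifying therefore gives a feasible $\beta$ with penalty at most $A$ and residual $\bar r-u$, where
$$\max_i\langle\hat\alpha_i,-u\rangle\le f(u)\le\frac{\log J}s+\frac{s\bar V}{q'}\le\Delta:=4\sqrt{\frac{\bar V\log J}{\delta K}}.$$
For any $r$ we have $2\langle\alpha_i,r\rangle-\|\alpha_i\|^2\le\max\{\langle\hat\alpha_i,r\rangle,0\}^2$. Hence
$$\mathrm{LB}_P(\alpha)\le(\|\bar r\|+\Delta)^2+A\le\Big(\sqrt{R_P/(1-\delta)}+\Delta\Big)^2.\qquad\square$$

### A.5. Proof of Theorem 2

Take $P=Q$. We may assume $y\ne0$, so that $R_Q>0$. Set $\delta=\mu=1/\log K$, $\kappa'=\kappa\log^2K$, and
$$k=\lfloor K^{1/3-\varepsilon/4}\rfloor,\quad\ell=\lceil K^{1/3}\rceil,\quad m=\lfloor K^{-\varepsilon/4}D_0/\kappa\rfloor,\quad j=\big\lfloor K^{-\varepsilon/4}\min\{K,\sqrt{D_0/\kappa}\}\big\rfloor.$$
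These parameters meet the conditions of Hypothesis 1. By (5),
$$jk\ge\tfrac14K^{\varepsilon/2}\kappa T(N+\lambda).\tag{8}$$
W.h.p. all noise entries are at most $\log K$ in absolute value, so every column satisfies $\|x_d^t\|^2\le\kappa'\lambda$.

**Step 1: Deleting $m$ noise features barely changes $R_Q$.** Fix an instance satisfying this column bound, and an optimal mixed solution. Let $\omega=m/D_0$. Delete $m$ uniformly random noise features, and divide the coefficients of the other noise features by $1-\omega$. The result is feasible.

The expected penalty grows by a factor of at most $1/(1-\omega)$. The change in the fitted vector has mean zero. By the variance formula for sampling without replacement, its second moment is at most
$$\frac\omega{(1-\omega)^2}\sum_d\|H_d\bar\beta_d\|^2\le\frac{\omega\kappa'R_Q}{(1-\omega)^2}=o(R_Q).$$

Let $R'\ge R_Q$ be the relaxation value after deletion. Markov's inequality gives $R'=(1+o(1))R_Q$ w.h.p. By exchangeability, the same holds when the last $m$ noise features are deleted.

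It now suffices to fix any values of the other columns that satisfy the column bound, and to show that the algorithm exceeds $(1+\eta/2)R'$ with probability $o(1)$. The fixed data, and everything constructed from them, serve as advice.

**Step 2: Many roundings with orthogonal errors.** Shrink an optimal mixed solution for $R'$ by $\delta$, and let $\bar r$ be its residual. Its total variance is at most $\bar V=\kappa'R'/(1-\delta)$.

Set aside the fewer than $k$ features with $V_d>\bar V/k$. Split the rest into $k$ groups, always adding to the group of least variance. Each group then has variance at most $2\bar V/k$.

For each group construct $\ell$ reweightings, which we call *candidates*. We produce the $k\ell$ candidates one at a time by Lemma 2, with $f(u)=\|u\|^2$ and $q'=0$. Each time, we preserve the group's expected resources and penalty, and require the error to be orthogonal to the errors of all earlier candidates. These last conditions are affine, and they hold at the starting point, whose error is zero.

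The candidate errors $u_1,\dots,u_{k\ell}\in\mathbb R^{NT}$ are then orthogonal, and
$$\|u_i\|^2\le\vartheta^2:=4\bar V/k.$$
Each candidate has at most $2(k\ell+T+3)$ fractional features.

Choose any set $\mathcal I$ containing one candidate per group, and purify. The resulting model has residual $\bar r-u_{\mathcal I}$, where $u_{\mathcal I}=\sum_{i\in\mathcal I}u_i$. Its penalty is at most that of the shrunken solution. Moreover,
$$k+2k(k\ell+T+3)+j=O(K^{1-\varepsilon/4})\le\delta K$$
for large $K$. So the model remains feasible after $j$ further features with pattern $[T]$ are added.

**Step 3: From bits to features.** Let $\phi$ be the standard normal density. Let $\phi_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. For large $K$,
$$\phi_1\le(1+o(1))e^{1/2}\phi\le2\phi,$$
so $\phi_0=2\phi-\phi_1$ is a density.

Take a $k\ell\times m$ binary matrix whose rows are indexed by the candidates. Replace each one by a draw from $\phi_1$ and each zero by a draw from $\phi_0$, obtaining $W$. Fair bits become exactly standard normal. The planted entries are jointly within total variation $jk\,e^{-\Omega(\log^2K)}=o(1)$ of independent $\mathcal N(\mu,1)$ variables.

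The matrix $\Gamma=[u_1,\dots,u_{k\ell}]/\vartheta$ has norm at most one. With fresh standard Gaussian vectors $\xi_d$, define the last $m$ features, stacked over the vertices, by
$$x_d=\Gamma W_d+(I-\Gamma\Gamma^\top)^{1/2}\xi_d.$$

Under the null distribution these are independent standard Gaussian vectors, as in the theorem. Under the planted distribution, let $\mathcal I$ be the planted rows. Up to total variation $o(1)$, the $j$ planted columns are
$$x_d=(\mu/\vartheta)u_{\mathcal I}+\zeta_d,$$
with independent standard Gaussian vectors $\zeta_d$.

**Step 4: The planted instance has a small optimum.** Take the model of Step 2 for $\mathcal I$. Give each planted feature the coefficient $-\vartheta/(\mu j)$ at every vertex. Constant coefficients incur no slow variation penalty. The error $u_{\mathcal I}$ cancels, and the residual becomes $\bar r+\zeta$, where $\zeta=\frac\vartheta{\mu j}\sum_d\zeta_d$.

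By (8), $\mathbb E\|\zeta\|^2$ plus the added ridge penalty equals
$$\frac{T(N+\lambda)\vartheta^2}{\mu^2j}=O(K^{-\varepsilon/2}\log^4K)\,R'.$$
By Markov's inequality and the triangle inequality, w.h.p. $\mathrm{OPT}\le(1+o(1))R'$.

On planted inputs, a bounding algorithm therefore exceeds $(1+\eta/2)R'$ with probability $o(1)$. This event is a polynomial-time test with advice. By Hypothesis 1, it also has probability $o(1)$ on null inputs. $\square$

### A.6. Proof of Theorem 3

Let $S$ be the set of true features. Then $|S|=O(K)=o(N)$, $K\log D=\Theta(N)$ and $\sigma^2N=o(\lambda K)$. All estimates below hold w.h.p.

The singular values of an $N\times s$ standard Gaussian matrix, $s\le N$, lie within $\sqrt s+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek 2001). In particular,
$$\|(X_S^t)^\top X_S^t/N-I\|=o(1).\tag{9}$$

We use three properties of $\varphi$, for $p\ge0$.

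**(P1)** $\varphi$ is convex and continuous, $0\le\varphi(g,p)\le\|g\|^2$, and
$$\varphi(g,p)\le\varphi(g',p)+4\|g\|\,\|g-g'\|.$$
Indeed, $\operatorname{pen}(\nu)\ge\mathbb E\,b^\top Pb\ge\|\mathbb Eb\|^2$. So $\varphi$ is an everywhere finite supremum of affine functions, and distributions with $\|\mathbb Eb\|>2\|g\|$ can be discarded.

**(P2)** For every atom $(U,b)$ and $\omega\in[0,1]$,
$$\varphi(g,p)\ge\omega\big(2g\cdot b-b^\top Pb-p\cdot a(U)\big)-\omega^2\,b^\top(Q-P)b.$$
To see this, draw $(U,b)$ with probability $\omega$ and the empty atom otherwise.

**(P3)** If (6) holds and $g_t=x_t\sqrt{v_t/n'}$ with $\|x\|\le1$, then $\varphi(g,p)=0$. By Cauchy–Schwarz, every atom satisfies $(g\cdot b)^2\le(p\cdot a(U))\,b^\top Pb$, and hence $2g\cdot b\le b^\top Pb+p\cdot a(U)$.

For $\alpha=(\alpha^t)_t$, write $g_d=(\langle x_d^t,\alpha^t\rangle)_t$. Since $\|r\|^2/\lambda\ge2\langle\alpha,r\rangle-\lambda\|\alpha\|^2$, an optimal mixed solution satisfies
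$$\frac{R_P}\lambda\ge2\sum_t\langle\alpha^t,y^t\rangle-\lambda\|\alpha\|^2-Kp\cdot\bar B-\sum_d\big[2g_d\cdot\bar\beta_d-\operatorname{pen}(\pi_d)-p\cdot\mathbb E\,a(U_d)\big].\tag{10}$$
Each bracket is at most $\varphi(g_d,p)$.

The empty model satisfies the budgets strictly, so optimal multipliers $p$ exist. For these, and for $\alpha$ equal to the optimal residual divided by $\lambda$, the optimality conditions make (10) an equality with each bracket equal to $\varphi(g_d,p)$.

**The optimum.** We have $F(\beta^*)=(1+o(1))\lambda Kc^*$.

By a union bound, $\|X^tx\|\le C\sqrt N\|x\|$ for all $2K$-sparse $x$. For a fixed unit vector $x$,
$$\Pr(\|X^tx\|\le2c\sqrt N)\le(2c\sqrt e)^N.$$
Take a $(c/C)$-net of the unit sphere on each support of size $2K$. There are at most $(3CD/c)^{2K}$ points in total. For a small constant $c$, a union bound then gives $\|X^tx\|\ge c\sqrt N\|x\|$ for all $2K$-sparse $x$.

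Any feasible $\beta$ with $F(\beta)\le F(\beta^*)$ has $\|X^t(\beta^t-\beta^{*t})\|^2=O(\lambda K)$. Therefore
$$\|\beta-\beta^*\|^2=O(\lambda K/N)=o(K).\tag{11}$$
Its penalty is then $(1+o(1))\lambda Kc^*$, which proves the first claim.

**Part (a): the value.** Choose $n'<n$ and $(\gamma,p)$ satisfying (6). Choose $\varepsilon>0$ with $(1+\varepsilon)^3n'<n$. Writing $i(d)$ for the type of $d$, set
$$\alpha^t=\frac1N\sum_{d\in S}\gamma_{i(d),t}\,x_d^t.\tag{12}$$
By (9),
$$\sum_{d\in S}\|g_d-\gamma_{i(d)}\|^2=o(K),\qquad\|\alpha^t\|^2\le(1+o(1))Kv_t/N.$$
In particular, $\lambda\|\alpha\|^2$ and $\sigma\langle\alpha,\xi\rangle$ are $o(K)$.

For $d\notin S$, conditionally on $\alpha$, we have $g_{dt}=\|\alpha^t\|\zeta_{dt}$ with $\zeta_d\sim\mathcal N(0,I_T)$. By (P3), $\varphi((1+\varepsilon)g_d,p)=0$ unless $\|\zeta_d\|^2\ge2(1+\varepsilon)\log(D/K)$. The chi-squared tail gives
$$\sum_{d\notin S}\mathbb E\Big[\|\zeta_d\|^2;\ \|\zeta_d\|^2\ge2(1+\varepsilon)\log(D/K)\Big]\le D(K/D)^{1+\varepsilon/2}=o(K).\tag{13}$$
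By (P1) and Markov's inequality, $\sum_{d\notin S}\varphi((1+\varepsilon)g_d,p)=o(K)$.

For $d\notin S$, the bracket in (10) is at most
$$\varphi((1+\varepsilon)g_d,p)-\frac\varepsilon{1+\varepsilon}\operatorname{pen}(\pi_d).$$
For $d\in S$, we use (P1) to replace $g_d$ by $\gamma_{i(d)}$. Since $\sum_t\langle\alpha^t,y^t\rangle=\sum_{d\in S}g_d\cdot\beta_d^*+\sigma\langle\alpha,\xi\rangle$, we obtain
$$R_P/\lambda\ge K\Psi(\gamma,p)-o(K)+\frac\varepsilon{1+\varepsilon}\sum_{d\notin S}\operatorname{pen}(\pi_d).$$
Now $\Psi(\gamma,p)=c^*$ and $R_P\le\mathrm{OPT}$. Hence $R_P=(1-o(1))\mathrm{OPT}$ and $\sum_{d\notin S}\operatorname{pen}(\pi_d)=o(K)$.

**Part (a): the supports.** By Cauchy–Schwarz and the global budget,
$$\sum_{d\notin S}\|\bar\beta_d\|\le\Big(K_{\rm G}\sum_{d\notin S}\mathbb E\|b_d\|^2\Big)^{1/2}=o(K).$$
Define $\alpha$ anew by (12), with $\gamma_i=Qb_i$. Then $\max_{d\notin S}\|g_d\|=O(1)$, and
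$$\sum_dg_d\cdot(\bar\beta_d-\beta_d^*)=\sum_t\langle\alpha^t,X^t(\bar\beta^t-\beta^{*t})\rangle=O\big(\sqrt{K/N}\sqrt{\lambda K}\big)=o(K).$$
Together with (9) and $\|\bar\beta\|^2=O(K)$, this gives $\sum_{d\in S}(Q\beta_d^*)\cdot(\bar\beta_d-\beta_d^*)=o(K)$. Expanding the quadratic form,
$$\|\bar\beta-\beta^*\|^2\le\sum_d\bar\beta_d^\top Q\bar\beta_d-Kc^*+o(K)=o(K).$$
The same argument applies if (2) is solved only to additive accuracy $o(\lambda K)$.

We finish at each vertex with iterative hard thresholding (Blumensath and Davies 2009), dropping the index $t$. Let $\mathcal H$ keep the $K$ entries of largest magnitude. Start from $\mathcal H(\bar\beta)$ and iterate
$$\beta^+=\mathcal H\big(\beta+X^\top(y-X\beta)/N\big).$$
If $\mathcal J$ is the union of the supports of $\beta$, $\beta^+$ and $\beta^*$, then
$$\|\beta^+-\beta^*\|\le2\|X_{\mathcal J}^\top X_{\mathcal J}/N-I\|\,\|\beta-\beta^*\|+2\sigma\|X_{\mathcal J}^\top\xi\|/N.\tag{14}$$
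The two quantities that involve $X_{\mathcal J}$ are $O(1)$ uniformly over $|\mathcal J|\le3K$. For a given sequence $s=o(K)$, they are $O(\sqrt{(K+s\log D)/N})=o(1)$ uniformly over sets with $O(s)$ false coordinates.

Choose $s\to\infty$ with $s=o(K)$ that bounds the initial squared error. A $K$-sparse vector with squared error $O(s)$ misses $O(s)$ true coordinates, so it has $O(s)$ false ones. Suppose that $\|\beta-\beta^*\|^2\le s$. The first uniform bound and (14) give $\|\beta^+-\beta^*\|^2=O(s)$. The second then gives
$$\|\beta^+-\beta^*\|\le\tfrac12\|\beta-\beta^*\|+o(1).$$
By induction, the error is $o(1)$ after $O(\log K)$ steps, and the support is exact.

**Part (b).** Fix $n'\in(n,n_P)$ and put $\rho=\sqrt{N/(n'K)}$. We claim that w.h.p. every unit vector $x\in\mathbb R^{NT}$ satisfies $\langle x_d,x\rangle\ge\rho$ for at least $K$ stacked columns $x_d$ with $d\notin S$.

For a fixed $x$, the number of such columns with $\langle x_d,x\rangle\ge\rho+1$ is binomial. Its mean is
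$$K(D/K)^{1-n/n'-o(1)}\ge K^{1+c}$$
for a constant $c>0$. It falls below $K$ with probability $\exp(-\Omega(K^{1+c}))$. All columns have norm at most $2\sqrt{NT}$, and a $1/(2\sqrt{NT})$-net of the sphere has $\exp(K^{1+o(1)})$ points. A union bound proves the claim.

Work on the event where this claim, (9), and $\|\xi\|^2\le2NT$ all hold. Take $(\alpha,p)$ giving equality in (10), and let $\gamma_i$ be the average of $g_d$ over the features of type $i$. We have
$$2\sigma\langle\alpha,\xi\rangle-\lambda\|\alpha\|^2\le\sigma^2\|\xi\|^2/\lambda=o(K).$$
Jensen's inequality and (9) give
$$\frac{R_P}{\lambda K}\le\Psi(\gamma,p)-\frac1K\sum_{d\notin S}\varphi(g_d,p)+o(1),\qquad\|\alpha^t\|^2\ge(1-o(1))\frac{Kv_t}N.\tag{15}$$

Suppose that no $\delta>0$ works. Then there is a sequence of instances in this event, with $K\to\infty$, along which $R_P/(\lambda K)\ge c^*-o(1)$. Since $\Psi\le c^*$, (15) forces
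$$\Psi(\gamma,p)\to c^*,\qquad\sum_{d\notin S}\varphi(g_d,p)=o(K).\tag{16}$$

Applying (P2) to the atoms $([T],Q^{-1}\gamma_i)$ gives
$$\Psi(\gamma,p)\le\sum_iw_i\big(2\gamma_i\cdot b_i-\omega\gamma_i^\top Q^{-1}\gamma_i\big)-p\cdot\Big(\bar B-\omega\sum_iw_i\,a([T])\Big).$$
For small $\omega$ the last vector is positive, so $(\gamma,p)$ stays bounded. Pass to a convergent subsequence. Its limit has $\Psi=c^*$; denote the limiting prices and variances by $p^\infty$ and $v^\infty$.

Because $n'<n_P$, the limit violates the inequality in (6) for some atom $(U,b)$. Rescale $b$ so that
$$s:=\Big(\sum_tv_t^\infty b_t^2/n'\Big)^{1/2}=b^\top Pb.$$
The violation then reads $s>p^\infty\cdot a(U)$.

Apply the claim in the direction of $(b_t\alpha^t)_t$. By (15), at least $K$ false features have $g_d\cdot b\ge s-o(1)$. For each of them, (P2) gives
$$\varphi(g_d,p)\ge\omega\big(s-p^\infty\cdot a(U)-o(1)\big)-\omega^2\,b^\top(Q-P)b.$$
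For a small fixed $\omega$, this is bounded below by a positive constant, contradicting (16). $\square$

### A.7. Proof of Corollary 1

(a) Compute $R_Q$ by Lemma 1(c), recover the supports by Theorem 3(a), and minimize $F$ on them. The result has value at most $F(\beta^*)=(1+o(1))R_Q$.

(b) Condition on the true columns and the responses. Apply Theorem 2 with $\kappa=2N/\lambda=K^{o(1)}$ and $D_0=D-|S|=K^{1/\theta+o(1)}$. Condition (5) holds for small $\varepsilon$, because $\kappa T(N+\lambda)=K^{1+o(1)}$ and $1/(2\theta)>2/3$. Now use Theorem 3(b).

(c) W.h.p. $\kappa_P=O(N/\lambda)$, so $K/\kappa_P=\Omega(\lambda/\log D)$. Combine Lemma 3 and Theorem 3(b) with Theorem 1, taking the parameter $\delta$ of Theorem 1 to be a sufficiently small constant. $\square$

### A.8. Proof of Proposition 1

Here $c^*=T$. The equality $\Psi(\gamma,p)=T$ holds exactly when $p\cdot(\bar B-a([T]))=0$ and the point mass at $([T],\mathbf 1)$ attains $\varphi(\gamma,p)$. The latter forces $\gamma=Q\mathbf 1=\mathbf 1$, so $v=\mathbf 1$. It is then equivalent to requiring, for all distributions of atoms,
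$$(\mathbb Eb-\mathbf 1)^\top Q(\mathbb Eb-\mathbf 1)+\mathbb E\,(b-\mathbb Eb)^\top P(b-\mathbb Eb)+p\cdot\mathbb E\,a(U)\ge p\cdot a([T]).\tag{17}$$

Shrinking the point mass by $\delta\to0$ shows that $p\cdot a([T])\le T$ is necessary. The atom $([T],\mathbf 1)$ in (6) then gives $n_P\ge1/T$.

The first two terms of (17) sum to at least $\mathbb E\|b-\mathbf 1\|^2\ge\mathbb E(T-|U|)$. So (17) holds for two price vectors: $p^{\rm L}$, which charges $1$ for each local budget only, and $p^{\rm G}$, which charges $T$ for the global budget only.

(a) If $K_{\rm G}=K_{\rm L}$, then $p^{\rm G}$ satisfies (6) with $n'=1/T$.

(b) Now only the local prices can be nonzero. For $P=I$, singleton patterns require $p_t\ge1/n'$ for every $t$, so $n'\ge1$. The prices $p^{\rm L}$ attain this.

For $P=Q$, the inequality in (6) reads
$$n'\lambda_{\min}(Q_U)\sum_{t\in U}p_t\ge1\quad\text{for all }U\ne\emptyset.$$
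The prices $p^{\rm L}$ satisfy it with $n'=1/\Lambda$. On a vertex-transitive graph, averaging this inequality over automorphisms and using $\sum_tp_t\le T$ gives $n'\ge1/\Lambda$.

On the complete graph, $|U|\lambda_{\min}(Q_U)=|U|(1+\tau(T-|U|))$. This is concave in $|U|$, so its minimum is at $|U|\in\{1,T\}$.

On a connected graph, let $b$ be supported in $U\ne[T]$. A path from the largest entry of $b$ to a vertex outside $U$ gives
$$b^\top Lb\ge\|b\|_\infty^2/T\ge\|b\|^2/(T|U|).$$
Thus $|U|\lambda_{\min}(Q_U)\ge\tau/T\ge T$, while $U=[T]$ gives exactly $T$.

(c) Let $z^*$ be the true support, let $\hat\beta$ minimize $F$ on it, and put $\alpha^t=(y^t-X^t\hat\beta^t)/\lambda$. By (4) and stationarity, the cut at $z^*$ is
$$c(z^*)+\lambda\sum_{d,t}h_{dt}^2\,(z_d^{*t}-z_d^t),$$
where $h_{dt}=\hat\beta_d^t$ for $d\in S$, and $h_{dt}=\langle x_d^t,\alpha^t\rangle$ otherwise. By (11), $\sum_{d\in S}\sum_t|h_{dt}^2-1|=o(K)$.

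Stationarity also gives $\langle x_d^t,\alpha^t\rangle=(Q\hat\beta_d)_t$ for $d\in S$. The part of $\alpha^t$ orthogonal to the true columns has squared norm $O(\sigma^2N/\lambda^2)=o(K/N)$. By (9), $\|\alpha^t\|^2=(1+o(1))K/N$.

Let $p$ be $p^{\rm G}$ in case (a) and $p^{\rm L}$ in case (b). Then $p\cdot B=KT$, and $p\cdot a(U)\ge\max\{|U|,1/n_I\}$ for $U\ne\emptyset$. Every feasible binary $z$ satisfies
$$\sum_{d,t}h_{dt}^2z_d^t\le KT+\sum_d\max_U\Big(\sum_{t\in U}h_{dt}^2-p\cdot a(U)\Big).$$
The true features contribute $o(K)$ to the last sum. A false feature contributes at most $\|h_d\|^2$, and only if $\|h_d\|^2>1/n_I$. Since $\alpha$ is independent of the false columns and $n>n_I$, (13) bounds their total by $o(K)$.

Finally, $\sum_{d,t}h_{dt}^2z_d^{*t}=KT+o(K)$. The cut is therefore at least $c(z^*)-o(\lambda K)$ at every feasible point. $\square$
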